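\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Low-Rank Data Selection with Logarithmically Many Loss Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data selection asks for a small weighted subset of a dataset whose loss is close to the total loss $L$, using few evaluations of the loss. Cohen-Addad, Kunapuli, Mirrokni, Nikdan, Woodruff and Zhou [arXiv 2026] studied losses that follow a rank-$k$ quadratic model up to a distortion $\gamma$ and a residual penalty. With $k+O(\eps^{-2})$ evaluations, they obtain a coreset of size $O(\eps^{-2})$ whose error is $\eps$ times the sum of $L$ and a worst-case bound on the slack of the model.

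In this paper, we improve both the error and the number of evaluations, under the same assumption and with the same coreset size. Our error is $\eps B$, where $B$ is the total slack that the assumption allows on the dataset; the term $\eps L$ disappears. For every fixed $\gamma\in(0,1)$ we use $O(\eps^{-2}\log(2+\eps^2k))$ evaluations, an exponential improvement in the rank, and we prove that this is optimal among all adaptive algorithms. The bounds remain tight through the transition at $\gamma=1$, from which point on $\Theta(k+\eps^{-2})$ evaluations are needed. Uniformly over $\gamma\le1/2$, we show that $O(\eps^{-2}\log^2k)$ evaluations suffice and that the exponent of the logarithm cannot be lowered.
\end{abstract}

\section{Introduction}
When a model is large, even computing its loss on every training example is expensive. Data selection replaces the dataset by a \emph{coreset}, a small weighted subset with nearly the same loss. The replacement is useful only if the coreset can be found without running the model on most of the data.

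Sener and Savarese~\cite{SS18} proposed to guide the selection by a cheap embedding of the data. Axiotis et al.~\cite{ACH24} made the number of model evaluations an explicit resource. They evaluate the loss at $k$ cluster centers, extrapolate it to all points, and draw $O(\eps^{-2})$ points by sensitivity sampling. Cohen-Addad et al.~\cite{CKM26} replaced the clusters by a rank-$k$ approximation of the embedding matrix, and the centers by $k$ basis vectors.

Both methods pay one evaluation for each unit of $k$. This is a real expense, because $k$ must be large for the low-rank approximation to be accurate: in the language model experiments of~\cite{CKM26}, the default value of $k$ is a fifth of the dataset. Moreover, both guarantees contain an $\eps$ fraction of the total loss, even when the extrapolation is perfect. This leads to the following question:
\begin{quote}
How many loss evaluations does it take to obtain the full benefit of a rank-$k$ model?
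\end{quote}
We show that, for distortion below one, the answer is logarithmic in $k$.

\section{Methodology and Contributions}
Let $D\subseteq\R^m$ be a set of $n$ points, also viewed as an $n\times m$ matrix, and let $\ell:\R^m\to[0,\infty)$ be a loss. Let $v_1,\ldots,v_k$ be an orthonormal basis of a subspace $V$. Write $v(y)$ for the projection of $y$ onto $V$, and set
\[r(y)=y-v(y),\qquad a(y)=\bigl(\ip{y}{v_i}^2\bigr)_{i\le k},\qquad\theta=\bigl(\ell(v_i)\bigr)_{i\le k},\qquad\Phi=\sum_{x\in D}\|r(x)\|_2^2.\]
If the $v_i$ are the top right singular vectors of $D$, then $\Phi$ is the optimal rank-$k$ approximation cost $\Phi_k(D)$. Our upper bounds hold for every $V$, so they also cover the row subset selection setting of~\cite[Theorem 2.3]{CKM26}. We work under Assumption 2.1 of that paper.

\begin{assumption}\label{ass}
There are known $\gamma,\lambda>0$ such that, for all $y\in\R^m$,
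\[|\ell(y)-\ell(v(y))|\le\lambda\|r(y)\|_2^2,\qquad|\ell(v(y))-\ip{a(y)}{\theta}|\le\gamma\sum_{i=1}^k(a_i(y)+1)\,\theta_i.\]
\end{assumption}
The appendix of~\cite{CKM26} has $|a_i(y)-1|$ in place of $a_i(y)+1$. We call this the \emph{strong form}. It implies Assumption~\ref{ass}, and all our theorems hold for both forms.

\paragraph{Interpretation of the error terms.}
The assumption says that the prediction $\ip{a(x)}{\theta}$ is within
\[\delta(x)=\gamma\ip{a(x)+\one}{\theta}+\lambda\|r(x)\|_2^2\]
of $\ell(x)$. Define the total loss, the total slack, and the error of a weighted set by
\[L=\sum_{x\in D}\ell(x),\qquad B=\sum_{x\in D}\delta(x),\qquad\Delta(S)=\Bigl|L-\sum_{x\in S}w(x)\ell(x)\Bigr|.\]
The \emph{cost} of an algorithm is its number of loss evaluations plus $|S|$. The main theorem of~\cite{CKM26} (Theorem 2.2 there), in the form derived in its proof, gives cost $k+O(\eps^{-2})$ and
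\begin{equation}\label{eq:old}
\Delta(S)\le\eps\,(L+\gamma\xi K+\lambda\Phi),\qquad\text{where }\xi\ge\max_i\theta_i\text{ and }K=\|D\|_F^2+kn.
\end{equation}
We know of no later improvement. We always have $B\le\gamma\xi K+\lambda\Phi$, and the gap can be large. For $D=\{\sqrt{2k}\,v_i:i\le k\}$ and $\theta$ a standard basis vector, $B=3\gamma k$ while $\gamma\xi K\ge3\gamma k^2$.

To state our bounds, let $0<\eps\le1$ and define
\[\calC=\calC(k,\eps,\gamma)=
\begin{cases}
\eps^{-2}+\rho\ln(1+k/\rho)\quad\text{with }\rho=\dfrac{1}{(1-\gamma)\eps^2},&\gamma<1,\\[2mm]
\eps^{-2}+k,&\gamma\ge1.
\end{cases}\]
Then $\calC\le\eps^{-2}+k$ always, and $\calC=\Theta(\eps^{-2}\ln(2+\eps^2k))$ for fixed $\gamma<1$. Constants hidden in the statements of theorems and lemmas are absolute. Our main result is the following.

\begin{theorem}[Coreset Guarantee without the Total Loss]\label{thm:main}
Under Assumption~\ref{ass}, there is a randomized algorithm that outputs $S\subseteq D$ of size $O(\eps^{-2})$ with nonnegative weights such that, with probability at least $0.9$,
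\[\Bigl|\sum_{x\in D}\ell(x)-\sum_{x\in S}w(x)\ell(x)\Bigr|\le\eps B=\eps\Bigl(\gamma\sum_{i=1}^k\bigl(\|Dv_i\|_2^2+n\bigr)\ell(v_i)+\lambda\Phi\Bigr).\]
Its cost is $O(\calC/\min\{\gamma,1\}^2)$. If $\gamma\le1/2$, its cost is also $O\bigl(\eps^{-2}+\min\{k,\eps^{-2}\ln^2(2k)\}\bigr)$.
\end{theorem}

Thus, for every $\gamma$, the error bound is smaller than \eqref{eq:old} by at least $\eps L$, and the cost is $O(k+\eps^{-2})$.\footnote{The statement printed in~\cite{CKM26} has $\gamma\|D\|_F^2$ where its proof has $\gamma\xi\|D\|_F^2$. For $\gamma\le1/2$ neither term is needed, since \eqref{eq:M} below gives $B\le2(\gamma L+\gamma kn\xi+\lambda\Phi)$.} For $\gamma$ bounded away from $1$ from below, the dependence on $k$ improves exponentially. If a relative error term is acceptable, a single logarithm suffices however small $\gamma$ is.

\begin{theorem}[Coreset Guarantee with Relative Error]\label{thm:rel}
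Under Assumption~\ref{ass}, there is a randomized algorithm of cost $O(\calC)$ that outputs $S\subseteq D$ of size $O(\eps^{-2})$ with positive weights such that $\Delta(S)\le\eps(L+B)$ with probability at least $0.98$. If a bound $\xi\ge\max_i\theta_i$ is supplied, the weaker guarantee \eqref{eq:old} can be obtained at cost $O(\eps^{-2}\ln(2+1/\gamma))$, independently of $k$.
\end{theorem}

For the sharper error $\eps B$, the dependence on $k$ cannot be removed.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $k\ge1$, $\gamma,\lambda>0$ and $\eps\le1/240$. Suppose an adaptive randomized algorithm has cost at most $q$ and achieves $\Delta(S)\le\eps B$ with probability at least $0.9$ on every input satisfying the strong form of Assumption~\ref{ass}. It may output any $S\subseteq\R^m$ with any real weights. Then:
\begin{enumerate}
\item[(a)] $q=\Omega(\eps^{-2}+\min\{\gamma,1\}\cdot\calC)$.
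\item[(b)] If $\gamma\le1/k$, then $q=\Omega(\min\{k,z/\ln^3z\})$, where $z=\eps^{-2}\ln^2(2k)$.
\end{enumerate}
\end{theorem}

So for any constant $\gamma_0>0$, the optimal cost is $\Theta(\calC)$ simultaneously for all $k$, all small $\eps$ and all $\gamma\ge\gamma_0$. For $\gamma\le1/k$, Theorem~\ref{thm:main} is optimal up to a factor $O(\ln^3z)$. We do not determine the optimal cost for $1/k<\gamma=o(1)$.

\paragraph{Where the loss is evaluated.}
Like the algorithm of~\cite{CKM26}, ours evaluates $\ell$ at points of $V$ that need not be data points. Unlike it, ours chooses these points adaptively and uses combinations of the basis vectors. Some points other than the data and the basis are necessary. Take $D=\{\sqrt{2k}\,v_i:i\le k\}$ and $\ell(y)=\ip{y}{v_j}^2$ for a random $j$. When $\eps\gamma<2/3$, a valid $S\subseteq D$ must contain the $j$-th point, and finding it by evaluating only data points and basis vectors costs $\Omega(k)$.

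\section{Related Works}
\paragraph{Data selection.}
The closest works are~\cite{CKM26} and its clustering predecessor~\cite{ACH24}, both based on sensitivity sampling~\cite{LS10,FL11}. Our sampling distribution is essentially that of~\cite{CKM26}; the difference is that we sample from it without computing it. Subtracting a prediction before sampling, and rescaling weights to match a total, are standard in survey sampling~\cite{DS92}; see~\cite{AKH26} for a recent use of control variates in model evaluation. If $k$ evaluations are allowed, these devices already remove the term $\eps L$. The difficulty in Theorem~\ref{thm:main} is to do so while most of $\theta$ stays unknown.

\paragraph{Sampling and summation from coarse information.}
Sinclair and Jerrum~\cite{SJ89} showed that coarse estimates of subtree weights allow accurate sampling with overhead polynomial in the depth of the tree. We can query arbitrary nonnegative combinations, and use this to sample exactly with linear overhead. Dividing weights by independent random variables and looking for the large ratios is the idea behind precision sampling~\cite{AKO11} and A$^*$ sampling~\cite{MTM14}. Estimating a total from minima of exponentials appears in~\cite{Coh97}. For small $\gamma$ we also use Knuth's tree estimator~\cite{Knu75}. Sum estimation with other oracles is studied in~\cite{RT14,BT21}.

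Our lower bounds use the Hellinger chain rule of Jayram~\cite{Jay09} and Foster et al.~\cite{FHQR24}. Part (b) uses the fact that entropy is nearly additive but far from linear, which also underlies Ribe's construction in Banach space theory~\cite{Rib79}.

\section{Preliminaries}
Consider independent Poisson processes with rates $\mu_i$ and total rate $P$. The labels of the first $s$ arrivals are i.i.d.\ with law $(\mu_i/P)_i$ and are independent of the $s$-th arrival time $T_s$. The time $T_s$ has a Gamma law, so $\E T_s=s/P$, $\E T_1^2=2/P^2$, and for $s\ge3$,
\begin{equation}\label{eq:gamma}
\E\Bigl[\frac{s-1}{T_s}\Bigr]=P,\qquad\E\Bigl[\Bigl(\frac{s-1}{T_s}\Bigr)^2\Bigr]=\frac{s-1}{s-2}P^2.
\end{equation}
Let $\psi(p,p')=p\ln(2+p'/p)$ for $p>0$ and $p'\ge0$, with $\psi(0,p')=0$. This function is nondecreasing in each argument. It is concave and homogeneous of degree one, hence superadditive.

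Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The triangle inequality in $L^2$ gives, for every event $\mathcal{E}$,
\begin{equation}\label{eq:change}
Q(\mathcal{E})\le2P(\mathcal{E})+2H^2(P,Q).
\end{equation}

\begin{lemma}[{\cite[Lemma D.2]{FHQR24}}]\label{lem:hell}
Let $P$ and $Q$ be the laws of a finite sequence $(Y_j)$ generated by kernels $P_j(\cdot\mid Y_{<j})$ and $Q_j(\cdot\mid Y_{<j})$. Then $H^2(P,Q)\le7\,\E_P\sum_jH^2\bigl(P_j(\cdot\mid Y_{<j}),Q_j(\cdot\mid Y_{<j})\bigr)$.
\end{lemma}

\section{Problem Definition}
\subsection{Batch Data Selection and Evaluation Cost}
An algorithm receives $D$, the basis, and $\gamma,\lambda,\eps$. It may evaluate the fixed function $\ell$ at points of its choice, and it outputs a weighted set. Repeated points are merged by adding their weights. We use exact real arithmetic and count only the cost defined above. The analysis bounds expected cost. Stopping a run at $100$ times this bound makes the bound hold always, and adds at most $0.01$ to the failure probability.

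Let $M=\sum_{x\in D}\ip{a(x)}{\theta}$ be the total prediction. We will use
\begin{equation}\label{eq:M}
|L-M|\le B,\qquad B=\gamma M+\gamma n\|\theta\|_1+\lambda\Phi.
\end{equation}

\subsection{Algorithm: Sensitivity Sampling by Exponential Races}\label{sec:alg}
Let $\gamma<1$ and $\kappa=(1+\gamma)/(1-\gamma)$. The starting point is that one evaluation measures any nonnegative combination of the basis losses, up to a factor $1\pm\gamma$.

Suppose we know positive numbers $\Theta\ge\|\theta\|_1$ and $\tau$; we choose them later. Let
\[\phi=(\lambda,\theta_1+\tau,\ldots,\theta_k+\tau),\]
indexed by $0,\ldots,k$. Each $\phi_i$ can be read exactly with at most one evaluation. For $u=(u_0,u')\ge0$ with $u'\ne0$, put $\alpha=\Theta/(\tau\|u'\|_1)$ and
\[F(u)=\lambda u_0+\frac1\alpha\,\ell\Bigl(\sum_{i=1}^k\sqrt{\alpha u_i}\,v_i\Bigr)+\tau\|u'\|_1.\]
If $u'=0$, put $F(u)=\lambda u_0$. Assumption~\ref{ass} and $\|\theta\|_1/\alpha\le\tau\|u'\|_1$ give
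\begin{equation}\label{eq:oracle}
|F(u)-\ip{u}{\phi}|\le\gamma\ip{u'}{\theta}+\gamma\tau\|u'\|_1\le\gamma\ip{u}{\phi}.
\end{equation}
Hence $U(u)=F(u)/(1-\gamma)$ satisfies $\ip{u}{\phi}\le U(u)\le\kappa\ip{u}{\phi}$. We write $u|_A$ for $u$ with the coordinates outside $A$ set to zero. A vector in $\R^k$ is given zeroth coordinate $0$ when it is paired with $\phi$. An \emph{envelope} is a known vector $\bar\phi\ge\phi$.

Sampling an index by repeated halving would compound the error in \eqref{eq:oracle} over $\log k$ levels. Algorithm~\ref{alg:window} avoids this by drawing an exponential clock for every index first. The measurements are then used only to rule out indices, so their errors affect the cost and leave the output law exact.

\begin{algorithm}[!htb]
\caption{Poisson Processes with Unknown Rates $u_i\phi_i$ on a Window of Length $t$}\label{alg:window}
\begin{algorithmic}[1]
\Require A vector $u\ge0$, an envelope $\bar\phi$, and $t>0$.
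\Ensure All arrivals in $[0,t]$, with their labels.
\State Draw independent $E_i\sim\mathrm{Exp}(1)$. Set $C\gets\{i:E_i\le tu_i\bar\phi_i\}$ and $\hat u_i\gets\kappa tu_i/E_i$.
\State If $C=\emptyset$, stop. Otherwise place $C$ by a uniformly random injection in the leaves of a complete binary tree of depth $\lceil\log_2|C|\rceil$. Identify a node with the set of indices below it.
\State Visit the root. At a visited internal node $A$, visit both children if $U(\hat u|_A)\ge\kappa$.
\For{each index $i$ at a visited leaf}
\State Read $\phi_i$. Its first arrival is at time $E_i/(u_i\phi_i)$; generate later arrivals at rate $u_i\phi_i$.
\EndFor
\State \Return the generated arrivals that lie in $[0,t]$.
\end{algorithmic}
\end{algorithm}

The procedure $\textsc{Race}(u,s)$ runs Algorithm~\ref{alg:window} with fresh randomness on consecutive windows of lengths $t_0,2t_0,4t_0,\ldots$, where $t_0=s/U(u)$, and returns the first $s$ arrivals.

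Our sensitivity scores have the form $g(x)=\ip{b_x}{\phi}$ for known vectors $b_x$. Algorithm~\ref{alg:sample} uses one race to sample proportionally to $g$. Importance weights would require $1/g(x)$, which we cannot compute, so a second race supplies an unbiased estimate of it.

\begin{algorithm}[!htb]
\caption{Sensitivity Sampling with Unknown Scores}\label{alg:sample}
\begin{algorithmic}[1]
\Require Vectors $b_x\ge0$ for $x\in D$, with $b_{x,i}>0$ for $i\ge1$; an envelope $\bar\phi$; an integer $s\ge3$.
\Ensure Points $X_1,\ldots,X_s\in D$ with weights $w_1,\ldots,w_s$.
\State Set $c\gets\sum_xb_x$. Run $\textsc{Race}(c,s)$ to get labels $I_1,\ldots,I_s$ and the last arrival time $T_s$.
\For{$j=1,\ldots,s$}
\State Draw $X_j=x$ with probability $b_{x,I_j}/c_{I_j}$.
\State Let $W_j$ be the arrival time returned by $\textsc{Race}(b_{X_j},1)$.
\State Set $w_j\gets(s-1)W_j/(sT_s)$.
\EndFor
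\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sample} gives Theorem~\ref{thm:rel}. For Theorem~\ref{thm:main}, we also estimate $L$ to within $\eps B$ and multiply all weights by one common factor to match this estimate. The full proofs are in Appendix~\ref{app}.

\begin{thebibliography}{FHQR24}\small
\bibitem[ACH+24]{ACH24} K.~Axiotis, V.~Cohen-Addad, M.~Henzinger, S.~Jerome, V.~Mirrokni, D.~Saulpic, D.~Woodruff, and M.~Wunder. Data-efficient learning via clustering-based sensitivity sampling: Foundation models and beyond. ICML, 2024.
\bibitem[AKH+26]{AKH26} K.~Ashouritaklimi, V.~Kilian, D.~Huang, T.~Rainforth, and F.~Caron. Prediction-powered active testing. arXiv:2607.08347, 2026.
\bibitem[AKO11]{AKO11} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. FOCS, 2011.
\bibitem[BT21]{BT21} L.~Beretta and J.~T\v{e}tek. Better sum estimation via weighted sampling. arXiv:2110.14948, 2021.
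\bibitem[CKM+26]{CKM26} V.~Cohen-Addad, S.~Kunapuli, V.~Mirrokni, M.~Nikdan, D.~P.~Woodruff, and S.~Zhou. Active learning with low-rank structure for data selection. arXiv:2606.16045, 2026.
\bibitem[Coh97]{Coh97} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.}, 55, 1997.
\bibitem[DS92]{DS92} J.-C.~Deville and C.-E.~S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87, 1992.
\bibitem[FHQR24]{FHQR24} D.~J.~Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024. arXiv:2404.10122.
\bibitem[FL11]{FL11} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. STOC, 2011.
\bibitem[Jay09]{Jay09} T.~S.~Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
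\bibitem[Knu75]{Knu75} D.~E.~Knuth. Estimating the efficiency of backtrack programs. \emph{Math. Comp.}, 29, 1975.
\bibitem[LS10]{LS10} M.~Langberg and L.~J.~Schulman. Universal $\eps$-approximators for integrals. SODA, 2010.
\bibitem[MTM14]{MTM14} C.~J.~Maddison, D.~Tarlow, and T.~Minka. A$^*$ sampling. NIPS, 2014.
\bibitem[Rib79]{Rib79} M.~Ribe. Examples for the nonlocally convex three space problem. \emph{Proc. Amer. Math. Soc.}, 73, 1979.
\bibitem[RT14]{RT14} D.~Ron and G.~Tsur. The power of an example: Hidden set size approximation using group queries and conditional sampling. arXiv:1404.5568, 2014.
\bibitem[SJ89]{SJ89} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.}, 82, 1989.
\bibitem[SS18]{SS18} O.~Sener and S.~Savarese. Active learning for convolutional neural networks: A core-set approach. ICLR, 2018.
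\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app}
\subsection{Analysis of the Sampler}
Throughout this subsection $\gamma<1$, and we use the notation of Section~\ref{sec:alg}.

\begin{lemma}\label{lem:race}
Let $u\ge0$ be nonzero, $P=\ip{u}{\phi}$ and $\bar P=\ip{u}{\bar\phi}$. Then $\textsc{Race}(u,s)$ returns the first $s$ arrivals of independent Poisson processes with rates $u_i\phi_i$. Its expected number of evaluations is $O\bigl(\kappa s\ln(2+\bar P/(\kappa P))\bigr)$.
\end{lemma}
\begin{proof}
Consider one window of length $t$, and ignore indices with $u_i=0$. Put
\[p_i=\kappa tu_i\phi_i,\qquad\bar p_i=tu_i\bar\phi_i,\qquad z_i=p_i/E_i,\qquad z(A)=\sum_{i\in A}z_i.\]
Then $z(A)\le U(\hat u|_A)\le\kappa z(A)$. The time $E_i/(u_i\phi_i)$ is at most $t$ exactly when $z_i\ge\kappa$. In that case $i\in C$ and every ancestor of $i$ is expanded. So no arrival is missed, and the output law is exact.

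The number of evaluations is at most one plus twice the number of expanded nodes, and every expanded node has $z(A)\ge1$. Fix the $E_i$. Call $i\in C$ \emph{heavy} if $z_i>1/2$. Let $N$ be the number of heavy indices, and let $Z$ be the sum of $z_i$ over the other indices of $C$. The number of nodes that contain a heavy index is at most
\[\sum_{j=0}^{\lceil\log_2|C|\rceil}\min\{2^j,N\}=O(\psi(N,|C|)).\]
An expanded node $A$ without a heavy index satisfies
\[\sum_{i,i'\in A,\ i\ne i'}z_iz_{i'}\ge z(A)\bigl(z(A)-\tfrac12\bigr)\ge\tfrac12.\]
Two distinct indices share a node of depth $j$ with probability at most $2^{-j}$. Over the random placement, the expected number of such nodes is therefore at most
\[\sum_{j\ge0}\min\{2^j,\,2Z^22^{-j}\}=O(Z).\]

Now average over the $E_i$, whose density is at most $1$. We get $\E N\le2\sum_ip_i=2\kappa tP$ and $\E|C|\le t\bar P$. Also,
\[\E Z\le\sum_i\int_{2p_i}^{\max\{2p_i,\bar p_i\}}\frac{p_i}{y}\,dy\le\sum_i\psi(p_i,\bar p_i)\le\psi(\kappa tP,t\bar P).\]
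By Jensen's inequality, the expected cost of the window is $O(1+\psi(\kappa tP,t\bar P))$. Since $t\ge t_0\ge s/(\kappa P)$, this is $O\bigl(\kappa tP\ln(2+\bar P/(\kappa P))\bigr)$.

Whether a window is run depends only on earlier windows. The total length of the windows that are run is at most $2T_s+t_0$, which has expectation at most $3s/P$. Summing over the windows proves the claim.
\end{proof}

\begin{lemma}\label{lem:env}
Let $c\ge0$ have $c_i>0$ for $i\ge1$. With $O(\kappa s\ln(2+k/(\kappa s)))$ evaluations, one can find an envelope with $\ip{c}{\bar\phi}\le(1+k/s)\ip{c}{\phi}$.
\end{lemma}
\begin{proof}
Let $R=\lceil\kappa s\rceil$. Descend a binary tree of depth $\lceil\log_2k\rceil$ on $\{1,\ldots,k\}$, one level at a time. Compute $U(c|_A)$ for each child $A$ of a retained node, and retain the $R$ children with the largest values, or all if there are fewer. If $A$ is discarded, set $\bar\phi_i=U(c|_A)/c_i\ge\phi_i$ for each $i\in A$. Set $\bar\phi_i=\phi_i$ for $i=0$ and for the retained leaves.

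The nodes retained at one level are disjoint, so their values sum to at most $\kappa\ip{c}{\phi}$. Hence each discarded node has value at most $\ip{c}{\phi}/s$, which gives the bound on $\ip{c}{\bar\phi}$. Level $j$ costs at most $\min\{2^j,2R\}$ evaluations, and reading the leaves costs at most $R$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $g(x)=\ip{b_x}{\phi}$ and $G=\sum_xg(x)$. Algorithm~\ref{alg:sample} makes $O\bigl(\kappa s\ln(2+\ip{c}{\bar\phi}/(\kappa G))\bigr)$ evaluations in expectation. With the envelope of Lemma~\ref{lem:env}, the total is $O(\kappa s\ln(2+k/(\kappa s)))$.

Suppose that $Y_j$ is generated from $X_j$ with fresh randomness, and has mean $f(x)$ and second moment $f_2(x)$ given $X_j=x$. Then
\[\E\sum_jw_jY_j=\sum_{x\in D}f(x),\qquad\Var\Bigl(\sum_jw_jY_j\Bigr)\le\frac{5\Lambda}{s},\qquad\text{where }\Lambda=G\sum_{x\in D}\frac{f_2(x)}{g(x)}.\]
\end{lemma}
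\begin{proof}
We have $G=\ip{c}{\phi}$. By Lemma~\ref{lem:race}, the $X_j$ are i.i.d.\ with law $g/G$. Therefore $\E[\ip{b_{X_j}}{\bar\phi}/g(X_j)]=\ip{c}{\bar\phi}/G$, and the cost bound follows from Lemma~\ref{lem:race} and Jensen's inequality.

Write $\Sigma=\sum_xf(x)$. The products $W_jY_j$ are i.i.d.\ and independent of $T_s$. Given $X_j=x$, the time $W_j$ is exponential with rate $g(x)$, so $\E[W_jY_j]=\Sigma/G$ and $\E[W_j^2Y_j^2]=2\Lambda/G^2$. By \eqref{eq:gamma}, the weighted sum has mean $\Sigma$ and variance
\[\frac{s-1}{s-2}\Bigl(\frac{2\Lambda}{s}+\frac{s-1}{s}\Sigma^2\Bigr)-\Sigma^2=\frac{2(s-1)\Lambda+\Sigma^2}{s(s-2)}.\]
By Cauchy--Schwarz, $\Sigma^2\le\Lambda$. Since $s\ge3$, the variance is at most $5\Lambda/s$.
\end{proof}

\paragraph{Choice of $\Theta$ and $\tau$.}
Unless stated otherwise, we take $\Theta=\ell(\sqrt\kappa\sum_iv_i)$. Since $\gamma(\kappa+1)=\kappa-1$, Assumption~\ref{ass} gives $\|\theta\|_1\le\Theta\le2\kappa\|\theta\|_1$. If $\Theta=0$, then $\theta=0$, and we use the algorithms for known $\theta$ below without reading it. Otherwise we take $\tau=\gamma n\Theta/(4\kappa K)$, so that by \eqref{eq:M},
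\begin{equation}\label{eq:tau}
2\tau K\le\gamma n\|\theta\|_1\le B.
\end{equation}

\subsection{Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:rel}]
Let $s=\lceil10^4\eps^{-2}\rceil$.

First suppose that $\gamma\ge1$, or that $\gamma<1$ and $k\le\kappa s$. Read all of $\theta$ and set $g(x)=\ip{a(x)}{\theta}+\delta(x)\ge\ell(x)$. Its total is $G=M+B\le L+2B$. If $G=0$, the loss vanishes on $D$ and any set works. Otherwise draw $s$ independent points with law $g/G$, and give $x$ the weight $G/(sg(x))$. The weighted loss has mean $L$ and variance at most $GL/s$. The cost is $k+s$. This is $O(\calC)$, because for $\gamma<1$ we have $\kappa s=\Theta(\rho)$, so $k=O(\rho)$ and $k=O(\rho\ln(1+k/\rho))$.

Now suppose that $\gamma<1$ and $k>\kappa s$. Run Algorithm~\ref{alg:sample} with the envelope of Lemma~\ref{lem:env} and
\[b_x=\bigl(\|r(x)\|_2^2,\ (1+\gamma)a(x)+\gamma\one\bigr).\]
Then $g\ge\ell\ge0$, and $G\le M+B+2\tau K\le L+3B$ by \eqref{eq:M} and \eqref{eq:tau}. Lemma~\ref{lem:sample} with $Y_j=\ell(X_j)$ shows that the weighted loss has mean $L$ and variance at most $5GL/s$. The expected cost is $O(\kappa s\ln(2+k/(\kappa s)))=O(\calC)$.

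In both cases the variance is at most $15(L+B)^2/s$. Chebyshev's inequality and the stopping rule each contribute at most $0.01$ to the failure probability.

For the last claim we may assume $\xi>0$. If $\gamma\le1/2$, use the same $b_x$ with $\Theta=k\xi$, $\tau=\gamma\xi$, and the envelope $\bar\phi=(\lambda,(1+\gamma)\xi\one)$. Since $\bar\phi\le(1+1/\gamma)\phi$, Lemma~\ref{lem:sample} bounds the cost by $O(s\ln(2+1/\gamma))$. Here $G\le L+2B+2\gamma\xi K$. If $\gamma>1/2$, sample as in the first case with $\xi\one$ in place of $\theta$ in the scores. This needs no evaluations, and $G\le(1+\gamma)\xi K+\lambda\Phi$. Either way $g\ge\ell$ and $G\le4(L+\gamma\xi K+\lambda\Phi)$, so the same argument gives \eqref{eq:old}.
\end{proof}

For small $\gamma$ we need an unbiased estimate of $\ip{u}{\theta}$ whose variance vanishes with $\gamma$. Knuth's estimator provides one. Let $d=\lceil\log_2(2k)\rceil$.

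\begin{lemma}\label{lem:walk}
Suppose $\gamma\le1/2$ and $\gamma^2d\le1$. For $u\in\R^k_{\ge0}$, a procedure $\textsc{Walk}(u)$ makes $O(d)$ evaluations and returns a value with mean $\ip{u}{\theta}$ and variance at most $3d\gamma^2\ip{u}{\phi}^2$.
\end{lemma}
\begin{proof}
Return $0$ if $u=0$. Otherwise place $\{1,\ldots,k\}$ in the leaves of a binary tree of depth $d$. Let $\mu(A)=\ip{u|_A}{\phi}$, and delete the nodes with $u|_A=0$. Walk down from the root, choosing a child $A'$ with probability $\pi(A')$ proportional to $F(u|_{A'})$. At the final leaf $i$, let $Z$ be $u_i\phi_i$ divided by the product of the probabilities used. Return $Z-\tau\|u\|_1$. Since $\E Z=\ip{u}{\phi}$, the mean is correct.

Fix a node $A$. Choose a child $A'$ with probability $\mu(A')/\mu(A)$, and let $y=F(u|_{A'})/\mu(A')$. By \eqref{eq:oracle}, $(y-1)^2\le\gamma^2$, that is, $(1-\gamma^2)/y\le2-y$. Hence
\[\sum_{A'}\frac{\mu(A')^2}{\pi(A')}=\mu(A)^2\,\E[y]\,\E[1/y]\le\mu(A)^2\,\frac{\E[y](2-\E[y])}{1-\gamma^2}\le\frac{\mu(A)^2}{1-\gamma^2}.\]
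Induction on the height gives $\E Z^2\le(1-\gamma^2)^{-d}\ip{u}{\phi}^2$. Finally, $(1-\gamma^2)^{-d}\le e^{4\gamma^2d/3}\le1+3\gamma^2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We give three ways to compute $\widehat L$ such that $|\widehat L-L|\le\eps B$ with probability at least $0.98$. The algorithm uses the applicable one with the smallest cost bound.

\emph{First estimator.} By \eqref{eq:M}, $L+B\le(2+1/\gamma)B$. Apply Theorem~\ref{thm:rel} with accuracy $\eps/(2+1/\gamma)$, and let $\widehat L$ be the weighted loss of its output. Since $\calC(k,\eps/t,\gamma)\le t^2\calC(k,\eps,\gamma)$ for $t\ge1$, the cost is $O(\calC/\min\{\gamma,1\}^2)$. If $\gamma\le1/2$ and $\gamma^2d>1$, this is $O(\eps^{-2}d^2)$.

\emph{Second estimator.} Read $\theta$, so that $M$, $\delta$ and $B$ are known. If $B=0$, take $\widehat L=M$. Otherwise draw $s=\lceil100\eps^{-2}\rceil$ independent points with law $\delta/B$, and put
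\[\widehat L=M+\frac Bs\sum_{j=1}^s\frac{\ell(X_j)-\ip{a(X_j)}{\theta}}{\delta(X_j)}.\]
This has mean $L$ and variance at most $B^2/s$. Its cost is $k+s$.

\emph{Third estimator.} Suppose $\gamma\le1/2$ and $\gamma^2d\le1$. Run Algorithm~\ref{alg:sample} with $s=\lceil10^4d\eps^{-2}\rceil$, the envelope of Lemma~\ref{lem:env}, and $b_x=(\|r(x)\|_2^2,\gamma(a(x)+\one))$. Then $g(x)\ge\delta(x)$ and $g(x)\ge\gamma\ip{a(x)}{\phi}$, while $G\le2B$ by \eqref{eq:tau}. Using independent calls to \textsc{Walk}, put
\[\widehat L=\frac1s\sum_{j=1}^s\textsc{Walk}\Bigl(\sum_{x\in D}a(x)\Bigr)+\sum_{j=1}^sw_j\bigl(\ell(X_j)-\textsc{Walk}(a(X_j))\bigr).\]
By Lemma~\ref{lem:walk}, the first term has mean $M$ and variance at most $3dG^2/s$. Lemma~\ref{lem:sample} applies to the second term with $f(x)=\ell(x)-\ip{a(x)}{\theta}$ and
\[f_2(x)\le\delta(x)^2+3d\gamma^2\ip{a(x)}{\phi}^2\le4d\,g(x)^2.\]
So that term has mean $L-M$ and variance at most $20dG^2/s$. Thus $\E\widehat L=L$ and $\Var\widehat L\le92dB^2/s\le\eps^2B^2/100$. The expected cost is $O(sd)=O(\eps^{-2}d^2)$.

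\emph{The coreset.} Obtain $(S,w)$ from Theorem~\ref{thm:rel} with accuracy $\eps/2$, and compute $Z=\sum_{x\in S}w(x)\ell(x)$. This costs $O(\calC)$, which is within both claimed bounds. With probability at least $0.96$, both this step and the estimate $\widehat L$ succeed. If $Z>0$, multiply all weights by $\max\{\widehat L,0\}/Z$. Since $L\ge0$, we get $\Delta(S)\le|\widehat L-L|\le\eps B$. If $Z=0$, keep the weights. Then $L\le\frac\eps2(L+B)$, so $\Delta(S)=L\le\eps B$.
\end{proof}

\subsection{Lower Bounds}
Fix an algorithm as in Theorem~\ref{thm:lower}. By evaluating $\ell$ on its output, it estimates $L$ to within $\eps B$ using at most $q$ evaluations in total. In all our inputs $V=\R^k$ and the $v_i$ are the standard basis vectors $e_i$, which are right singular vectors of $D$. In particular $r\equiv0$.

We first pass to a simpler problem. A \emph{summation instance} of size $n$ consists of vectors $\theta,f\in\R^n_{\ge0}$ and a function $F:\R^n_{\ge0}\to\R$ such that
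\[|f_i-\theta_i|\le\gamma\theta_i\quad\text{for all }i,\qquad|F(u)-\ip{u}{\theta}|\le\gamma\ip{u}{\theta}\quad\text{for all }u\ge0.\]
In one step, an algorithm either \emph{queries} $F(u)$, or \emph{probes} an index $i$ and learns $(\theta_i,f_i)$. It succeeds if it estimates $\sum_if_i$ to within $2\eps\gamma\|\theta\|_1$.

The strong form of the assumption reveals the sum of all basis losses exactly, at the point $\sum_iv_i$. The following reduction uses half of the coordinates to mask this sum.

\begin{lemma}\label{lem:reduce}
Let $n=\lfloor k/2\rfloor$ and suppose $q<n$. For every $J\ge1$, some algorithm with at most $2q$ steps succeeds with probability at least $0.89$ on every summation instance of size $n$ with $1/2\le\|\theta\|_1\le J$.
\end{lemma}
\begin{proof}
Let $W=100J(1+1/\gamma)$ and $R=4nkW$. Extend $\theta$ to $\theta'\in\R^k$ by $\theta'_i=W+\omega_i$ for $i>n$, where the $\omega_i$ are independent and uniform on $[0,100J]$. Let $\Sigma=\|\theta'\|_1\le2kW$. Since $\omega_i\le\gamma W$, the function
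\[F'(u)=F(u_1,\ldots,u_n)+W\sum_{i>n}u_i\]
is within $\gamma\ip{u}{\theta'}$ of $\ip{u}{\theta'}$ for all $u\ge0$.

Take $D=\{\sqrt R\,e_i:i\le n\}$. Set $\ell(e_i)=\theta'_i$ for $i\le k$ and $\ell(\sqrt R\,e_i)=Rf_i$ for $i\le n$. At any other $y$, split $a(y)-\one=u^+-u^-$ into its positive and negative parts, and set
\[\ell(y)=\max\{0,\ \Sigma+F'(u^+)-F'(u^-)\}.\]
At such $y$ we have $|\ell(y)-\ip{a(y)}{\theta'}|\le\gamma\ip{u^++u^-}{\theta'}$, which is the strong form. It holds trivially at $e_i$. It holds at $\sqrt R\,e_i$ because $\gamma R\theta_i\le\gamma((R-1)\theta_i+\theta'_k)$. Moreover,
\[L=R\sum_if_i,\qquad B=\gamma(R\|\theta\|_1+n\Sigma)\le2\gamma R\|\theta\|_1.\]
So the selection algorithm solves the instance with probability at least $0.9$. Given $\Sigma$, each evaluation can be simulated in at most two steps.

The simulator does not know $\Sigma$, and uses $\sum_{i>n}\theta'_i=\Sigma-\|\theta\|_1$ instead. Since the $\omega_i$ are i.i.d., we may think of them as dealt from a list in the order in which the points $e_i$, $i>n$, are first evaluated. As $q<k-n$, the last entry of the list is never dealt, and it affects the run only through $\Sigma$. The substitution amounts to shifting this entry by $\|\theta\|_1\le J$. This changes the law of the run by at most $0.01$ in total variation.
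\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We consider two hypotheses, $+$ and $-$, under which bits $\sigma_i$ are i.i.d.\ Bernoulli with mean $\frac12\pm20\eps$. The KL divergence of one bit is $O(\eps^2)$. By the chain rule and Pinsker's inequality, an adaptive test that is correct with probability at least $0.88$ under each hypothesis must read $\Omega(\eps^{-2})$ bits in expectation under $+$.

\emph{The bound $\Omega(\eps^{-2})$.} Take distinct data points $x_1,\ldots,x_n$ on the first axis with $\|x_i\|_2^2\le1/2$. Let $\ell(y)=\|y\|_2^2$, except that $\ell(x_i)=\|x_i\|_2^2+\gamma k\sigma_i/2$. The strong form holds with $\theta=\one$, and $B\le2\gamma kn$. So the algorithm estimates the average of the bits to within $4\eps$. For large $n$ this is a test as above, and hence $q=\Omega(\eps^{-2})$.

From now on let $n=\lfloor k/2\rfloor$. We may assume $\eps^2n\ge e^2$ and $q<n$, since otherwise $q=\Omega(\eps^{-2}+k)$ already.

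\emph{The hard instance.} Let $h_0=\max\{1,1/(2(1-\gamma))\}$ if $\gamma<1$, and $h_0=\infty$ otherwise. Put
\[h=\min\{h_0,\eps^2n/e^2\}\ge1,\qquad N=\eps^2n/h\ge e^2,\qquad\eta=\min\{\gamma,1\}/4.\]
Let $t_1,\ldots,t_n$ be i.i.d.\ with density $1/(y^2\ln N)$ at $y\in[h,hN]$, and with the remaining probability at $0$. This spreads the expected mass evenly over $\ln N$ scales. We have
\[\Pr[t_i>0]\le\frac1{h\ln N}\le\frac12,\qquad\E t_i=1,\qquad\E t_i^2\le hN=\eps^2n.\]
For $u\ge0$, obtain $\tilde u$ by rounding each positive entry down to an integer power of $e^\eta$. For each of the countably many values of $\tilde u$, draw an independent $\zeta_{\tilde u}$ with density $\cos^2(\pi y/2)$ on $[-1,1]$. Define
\[\theta_i=1+t_i,\qquad f_i=\theta_i+\gamma t_i\sigma_i,\qquad F(u)=\Bigl(\|\tilde u\|_1+\frac{\ip{\tilde u}{t}}{h}\Bigr)e^{\eta\zeta_{\tilde u}}.\]
Then $(e^{-2\eta}/h)\ip{u}{\theta}\le F(u)\le e^\eta\ip{u}{\theta}$, and $e^\eta\le1+\gamma$. Also $e^{-2\eta}\ge\max\{1/2,1-\gamma\}$, so $h\le h_0$ gives $e^{-2\eta}/h\ge1-\gamma$. Thus this is a summation instance. Run the algorithm of Lemma~\ref{lem:reduce} on it, with $J=n(1+hN)$. Let $X$ be the number of probed indices with $t_i>0$.

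\emph{Many such indices must be probed.} The sum $\sum_it_i(\sigma_i-\frac12)$ has mean $\pm20\eps n$ and variance at most $\eps^2n^2/4$. So it is within $10\eps n$ of its mean, except with probability $1/400$. Similarly $\|\theta\|_1\le3n$ except with probability $\eps^2$, and then a successful estimate has error at most $6\eps\gamma n$. Comparing the estimate with $\|\theta\|_1+\frac\gamma2\sum_it_i$ therefore identifies the hypothesis with probability at least $0.88$. A tester that generates $t$ and $\zeta$ itself can carry this out by reading only $X$ bits. Hence, under $+$,
\begin{equation}\label{eq:many}
\E X=\Omega(\eps^{-2}).
\end{equation}

\emph{Such indices are hard to find.} We work under $+$. If step $j$ queries $u\ne0$, let $p_{ji}=\tilde u_i/\|\tilde u\|_1$; otherwise let $p_{ji}=0$. Let $\mathcal{E}_i$ be the event that $i$ is probed.

Fix $i$, and condition on $\sigma$, on the algorithm's coins, and on all entries of $t$ other than $t_i$. Let $P_y$ be the law of the sequence of answers when $t_i=y$, with all answers from the first probe of $i$ onward replaced by blanks. This sequence determines $\mathcal{E}_i$.

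Given the earlier answers, a step has the same law under $P_0$ and $P_y$, unless it is a query with a new nonzero $\tilde u$. For such a query, the logarithms of the answers are translates of $\eta\zeta_{\tilde u}$ whose shifts differ by at most $p_{ji}y/h$. The square root of the density of $\zeta_{\tilde u}$ is absolutely continuous on $\R$, and its derivative has $L^2$ norm $\pi/2$. So the squared Hellinger distance of the step is at most $\min\{2,(\pi p_{ji}y/(2\eta h))^2\}$. By \eqref{eq:change} and Lemma~\ref{lem:hell},
\[P_y(\mathcal{E}_i)\le2P_0(\mathcal{E}_i)+14\,\E_{P_0}\sum_j\min\Bigl\{2,\Bigl(\frac{\pi p_{ji}y}{2\eta h}\Bigr)^2\Bigr\},\]
where the sum is over the steps before the first probe of $i$. Integrate against $dy/(y^2\ln N)$ over $[h,hN]$, using $\int_0^\infty\min\{2,b^2y^2\}y^{-2}\,dy=2\sqrt2\,b$. Then remove the conditioning and extend the sum to all steps. For an absolute constant $C$, this gives
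\[\Pr[\mathcal{E}_i\text{ and }t_i>0]\le\frac{C}{\eta h\ln N}\,\E\Bigl[\one_{\mathcal{E}_i}+\sum_jp_{ji}\Bigm|t_i=0\Bigr]\le\frac{2C}{\eta h\ln N}\,\E\Bigl[\one_{\mathcal{E}_i}+\sum_jp_{ji}\Bigr].\]
The quantity in the last expectation, summed over $i$, is at most the number of steps. Hence $\E X\le4Cq/(\eta h\ln N)$. With \eqref{eq:many}, we obtain $q=\Omega(\eta\,\eps^{-2}h\ln N)$.

If $h<h_0$, then $\eps^{-2}h=n/e^2$, so $q=\Omega(\eta k)$. If $h=h_0$, then $\rho/2\le\eps^{-2}h\le\rho$. In this case $k/\rho\le3N$, so $\ln(1+k/\rho)\le2\ln N$ and $q=\Omega(\eta\rho\ln(1+k/\rho))$. Together with $q=\Omega(\eps^{-2})$, either case proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $n=\lfloor k/2\rfloor$ and $q'=2q$. By part (a), $q\ge1$. So we may assume that $k$ exceeds a large constant and that $q'\le n/2$. For $u\in\R^n_{\ge0}$, define
\[\Ent(u)=\sum_iu_i\log_n\frac{\|u\|_1}{u_i}\in[0,\|u\|_1].\]
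This function is homogeneous of degree one. The usual bounds on the entropy of a mixture give, for nonnegative vectors $y_1,\ldots,y_p$,
\begin{equation}\label{eq:ent}
\sum_j\Ent(y_j)\le\Ent\Bigl(\sum_jy_j\Bigr)\le\sum_j\Ent(y_j)+(\log_np)\sum_j\|y_j\|_1.
\end{equation}

\emph{The hard instance.} Now let $\tilde u$ denote rounding down to integer powers of $e^{\gamma/2}$. Draw independent Gaussians $g\sim\mathcal{N}(0,I_n)$, $\beta\sim\mathcal{N}(0,40^{-2})$ and $\zeta_{\tilde u}\sim\mathcal{N}(0,\nu^2)$, where $\nu=1/(40\sqrt{\ln(q'+2)})$. Set
\[\theta=f=\one+\gamma\sqrt n\,g,\qquad F(u)=\ip{\tilde u}{\theta}+\gamma\beta\Ent(\tilde u)+\gamma\|\tilde u\|_1\zeta_{\tilde u}.\]
Suppose we clip each $\theta_i=f_i$ to $[1/2,3/2]$, and clip $\beta$ and each $\zeta_{\tilde u}$ to $[-1/8,1/8]$. The result is a summation instance, because
\[|F(u)-\ip{u}{\theta}|\le\tfrac\gamma2\ip{u}{\theta}+\tfrac\gamma4\|u\|_1\le\gamma\ip{u}{\theta}.\]
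We have $\gamma\sqrt n\le n^{-1/2}$, and a run uses at most $q'$ of the $\zeta_{\tilde u}$. By Gaussian tail bounds, clipping changes $\theta$, $\beta$ or one of the noise variables used with probability at most $0.01$. So on the unclipped instance, the algorithm of Lemma~\ref{lem:reduce}, stopped after $q'$ steps, estimates $\sum_if_i$ to within $3\eps\gamma n$ with probability at least $0.88$. We work with the unclipped instance, and fix the coins so that this still holds.

\emph{The posterior variance.} Discard repeated probes, and queries whose $\tilde u$ is zero or has occurred before. After a known affine change, each remaining answer has the form
\[Y_j=\sqrt n\,\ip{u_j}{g}+\beta\Ent(u_j)+\zeta_j,\]
where $u_j$ is a probability vector. For a query, $\zeta_j$ is a fresh $\mathcal{N}(0,\nu^2)$ variable. For a probe, $u_j$ is a standard basis vector and $\zeta_j=0$. Give the algorithm also the value $Y_0$, with $u_0=\one/n$ and $\zeta_0=0$. Since $\sum_if_i=n+\gamma n(Y_0-\beta)$, it can then estimate $\beta$ to within $3\eps$ with probability at least $0.88$.

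Each observation is a linear function of jointly Gaussian variables, chosen from the earlier observations. By induction, the posterior of $\beta$ is Gaussian and is the same as if the $u_j$ had been fixed in advance. Its variance is therefore the least squares error
\[\min_c\ \frac{1}{40^2}\Bigl(1-\sum_jc_j\Ent(u_j)\Bigr)^2+n\Bigl\|\sum_jc_ju_j\Bigr\|_2^2+\nu^2\sum_{j\text{ a query}}c_j^2.\]
If this always exceeded $9\eps^2$, the success probability would be at most $2/\sqrt{2\pi}<0.88$. So for some run and some $c$, the displayed expression is at most $9\eps^2$. Write $y=\sum_jc_ju_j$ and $A=\sum_{j\text{ a query}}|c_j|$. By Cauchy--Schwarz and $\eps\le1/240$,
\begin{equation}\label{eq:c}
\sum_jc_j\Ent(u_j)\ge\frac12,\qquad\|y\|_1\le3\eps,\qquad A\le\frac{3\eps\sqrt{q'}}{\nu}.
\end{equation}

\emph{Such a combination needs many terms.} At least half of the indices are not probed. Restricting $y$ to them gives $|c_0|\le2(A+\|y\|_1)$. The probes have disjoint supports, so the absolute values of their coefficients sum to at most $\|y\|_1+A+|c_0|$. Hence $\|c\|_1\le6(A+\|y\|_1)$.

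Split $y=y^+-y^-$ into its positive and negative parts, so that
\[\sum_{c_j>0}c_ju_j+y^-=\sum_{c_j<0}|c_j|u_j+y^+.\]
Apply the lower bound in \eqref{eq:ent} to the left side and the upper bound to the right side. This gives
\[\sum_jc_j\Ent(u_j)\le\|y\|_1+(\|c\|_1+\|y\|_1)\log_n(q'+2).\]
By \eqref{eq:c}, it follows that
\[\frac12\le3\eps+21\eps\Bigl(\frac{\sqrt{q'}}{\nu}+1\Bigr)\frac{\ln(q'+2)}{\ln n}.\]
Therefore $q'\ln^3(q'+2)=\Omega(\eps^{-2}\ln^2n)=\Omega(z)$, and so $q=\Omega(z/\ln^3z)$.
\end{proof}

\section{Conclusion}
Under the low-rank assumption of~\cite{CKM26}, a coreset of size $O(\eps^{-2})$ can have error $\eps$ times the slack of the model alone, and for distortion below one it can be found without learning the model. For every fixed $\gamma\in(0,1)$, the optimal number of loss evaluations is $\Theta(\eps^{-2}\log(2+\eps^2k))$. For $\gamma\ge1$ it is $\Theta(k+\eps^{-2})$. It remains open to find the exact cost as $\gamma\to0$, and to determine how many rounds of adaptivity the logarithmic bounds require.

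\end{document}
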